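\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\EE{\mathcal{E}}
\def\e{\varepsilon}
\def\d{\delta}
\def\s{\sigma}
\def\one{\mathbf{1}}
\def\smin{s_{\min}}
\def\smax{s_{\max}}

\begin{document}

\title{The Bai--Yin law with a bounded error\\ for matrices with independent sub-gaussian columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent We locate the extreme singular values of an $N\times n$ random matrix whose columns are
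independent, isotropic, sub-gaussian and of length $\sqrt N+O(1)$. In all dimensions they equal
$\sqrt N+\sqrt n$ and $|\sqrt N-\sqrt n|$, up to sub-gaussian errors of order one.
The entries within a column may be dependent, and quadratic forms of a column need not concentrate.
It follows that such a matrix is likely to have full rank as soon as $|N-n|\gg\sqrt N$.
The order of the error, its tail and this threshold are all optimal.

\section{Introduction}\label{s:intro}

\paragraph{The coefficient of $\sqrt n$}
If $A$ is an $N\times n$ standard Gaussian matrix with $N\ge n$, then Gordon's theorem and Gaussian
concentration give
\begin{equation}\label{gauss}
\sqrt N-\sqrt n-t\le\smin(A)\le\smax(A)\le\sqrt N+\sqrt n+t
\end{equation}
with probability at least $1-2e^{-t^2/2}$, see \cite{DS}.
Vershynin \cite[Theorem~5.58]{V} proved a version of \eqref{gauss} for the {\em column model}.
There the columns are independent isotropic vectors of length $\sqrt N$ with sub-gaussian norms at most $K$,
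and $\sqrt n$ is replaced by $C_K\sqrt n$. The lower bound is then void unless $N>C_K^2n$.
For instance, it does not say whether $N/2$ such vectors are linearly independent.

For independent sub-gaussian {\em rows} a coefficient of this kind is unavoidable, and its best value
has recently been found by Webb and Lynch-Davies \cite{WL}. Their extremal distribution vanishes
with positive probability, which the normalization in the column model rules out.
So one may ask whether the column model needs a coefficient at all, and how close to square
its matrices can be before they lose full rank.

\paragraph{Results}
No coefficient is needed. For all $N$ and $n$ we prove that
\begin{equation}\label{main intro}
\smax(A)=\sqrt N+\sqrt n+O(1),\qquad \smin(A)=|\sqrt N-\sqrt n|+O(1),
\end{equation}
where the $O(1)$ terms are random variables whose sub-gaussian norms are bounded by a power of $K$
(Theorem~\ref{main}). It suffices that the lengths of the columns be $\sqrt N+O(1)$ in the same sense,
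and this condition is also necessary. There are three companion results.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item For $n\le N$, the probability that the columns are linearly dependent is at most
$2\exp(-c(N-n)^2/N)$: Corollary~\ref{hard edge}.
\item This bound and the errors in \eqref{main intro} are optimal: Example~\ref{blocks}.
\item For i.i.d.\ isotropic sub-gaussian rows of length at most $\sqrt m$, inequality \eqref{gauss} holds
with $\sqrt m$ in place of $\sqrt n$, with probability $1-2e^{-ct^2}$: Corollary~\ref{rows}.
\end{enumerate}

\paragraph{Methods}
Sharp spectral edges are usually derived from the concentration of $X^TBX$ around $\tr B$, where $X$ is a
column and $B$ is a resolvent built from the other columns. This property can fail completely in our model.
We exchange the roles of the two objects and show that $x^TBx$ concentrates for every {\em fixed} $x$,
using the randomness of $B$. To do this we add the columns one by one and move a random,
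matrix-valued spectral parameter so that the resolvent is nearly a martingale.
The resulting estimate loses no logarithms, but it is too coarse to see a single outlying eigenvalue.
Outliers are excluded by a barrier argument, whose potential compares the characteristic polynomial at a real
point with its value at a nearby complex point.

\paragraph{Related work}
The non-asymptotic bounds for independent rows or columns in \cite{V,SV,JLPY,BM,PV} have an unspecified
constant in front of $\sqrt n$. The closest result is that of \cite{WL}, which gives the thresholds
$\sqrt N\pm K_0\sqrt n$ for rows whose moment generating functions are dominated by that of $N(0,K_0^2I)$.
Its constants are explicit, which ours are not, but it reaches the Gaussian thresholds only when $K_0=1$.

The coefficient $1$ is classical for independent entries \cite{BY,FS}.
For dependent entries, Chafa\"\i\ and Tikhomirov \cite{CT} obtained it in the limit $n/N\to\text{const}$,
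assuming that $\|PX\|_2^2$ rarely exceeds $(1+o(1))\tr P$ for every orthogonal projection $P$ of large rank.
If all quadratic forms concentrate at nearly the Gaussian rate and $n$ is proportional to $N$, one has
local laws and Tracy--Widom limits \cite{FMPW,MM,CL}, which are finer than \eqref{main intro}.
Example~\ref{blocks} satisfies none of these hypotheses, and its fluctuations are too large for a
Tracy--Widom limit. The sources of our techniques are discussed in Section~\ref{s:notes}.

\section{Preliminaries}\label{s:prelim}

\subsection{The model and conventions}

As in \cite{V}, we put $\|Y\|_{\psi_\alpha}=\sup_{p\ge1}p^{-1/\alpha}\|Y\|_{L^p}$ for $\alpha=1,2$.
For a random vector $X$, $\|X\|_{\psi_2}$ is the supremum of $\|x^TX\|_{\psi_2}$ over unit vectors $x$.
We call $X$ {\em isotropic} if $\E XX^T=I$; it need not be centered.
An $N\times n$ matrix has $\min(N,n)$ singular values, the extreme ones being $\smin$ and $\smax$.

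Throughout Sections~\ref{s:prelim} and \ref{s:columns}, $A_1,\dots,A_n$ are independent isotropic
random vectors in $\R^N$ such that
\begin{equation}\label{model}
\|A_j\|_{\psi_2}\le K,\qquad \big\|\,\|A_j\|_2-\sqrt N\,\big\|_{\psi_2}\le K.
\end{equation}
We take $K\ge2$ large enough that vectors of independent random signs satisfy \eqref{model}.
We write $u_j=A_j/\sqrt N$, and $\E_j,\P_j$ denote conditioning on $u_1,\dots,u_j$.

The letters $C,c$ and the constants implicit in $\asymp$ denote positive numbers that depend only on $K$
and lie between two fixed powers of $K$. They may change from line to line.
If a probability is at most $Ce^{-ct^2}$ whenever $t\ge C$, then it is at most $2e^{-ct^2}$ for all $t\ge0$
with a smaller $c$. We use this without comment, in particular to assume that $t$ is large.

\subsection{Quadratic forms and martingales}

\begin{lemma}[Quadratic forms]\label{forms}
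Let $u=u_j$ and let $B$ be a fixed real positive semidefinite matrix.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\E u^TBu=\tr B/N$ and $\|u^TBu\|_{\psi_1}\le C\tr B/N$. In particular,
$\||y^Tu|^2\|_{\psi_1}\le C\|y\|_2^2/N$ for $y\in\C^N$.
\item[(b)] $\P\{N\,u^TBu>C(\tr B+k\|B\|)\}\le e^{-k}$ for $k\ge0$.
\item[(c)] $\|\,\|u\|_2^2-1\|_{L^q}\le C\sqrt{q/N}$ for $1\le q\le N$.
\item[(d)] $\|\E\,Yuu^T\|\le C\|Y\|_{L^2}/N$ for every complex random variable $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), diagonalize $B$ and use the triangle inequality and \cite[Lemma~5.14]{V}.
For (b), multiply $A_j$ by an independent sign to make it centered. With a standard Gaussian vector $g$
and $\lambda=c/\|B\|$, we have
$$
\E e^{\lambda A_j^TBA_j}=\E e^{\sqrt{2\lambda}\,g^TB^{1/2}A_j}\le\E e^{C\lambda g^TBg}\le e^{C\lambda\tr B},
$$
and Markov's inequality applies. For (c), write $\|u\|_2^2-1=2Y/\sqrt N+Y^2/N$ with $Y=\|A_j\|_2-\sqrt N$.
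Part (d) is H\"older's inequality with exponents $2,4,4$.
\end{proof}

\begin{lemma}[Bernstein's inequality with random scales]\label{martingale}
Let $d_j=d_j(u_1,\dots,u_j)$ be complex random variables with $\E_{j-1}d_j=0$. Suppose that, given
$u_1,\dots,u_{j-1}$, the $\psi_1$ norm of $|d_j|$ is at most $v_j=v_j(u_1,\dots,u_{j-1})$. Then for $q\ge2$,
$$
\Big\|\max_k\Big|\sum_{j\le k}d_j\Big|\Big\|_{L^q}
\le C\Big\|\sqrt q\Big(\sum_jv_j^2\Big)^{1/2}+q\max_jv_j\Big\|_{L^q}.
$$
\end{lemma}

\begin{proof}
We may take $d_j$ real, and Doob's inequality removes the maximum.
Let $(u_j')$ be an independent copy of $(u_j)$ and put $d_j'=d_j(u_1,\dots,u_{j-1},u_j')$.
Hitczenko's decoupling theorem \cite{H} states that $\|\sum d_j\|_{L^q}\le C\|\sum d_j'\|_{L^q}$ for all
$q\ge1$, with an absolute constant that does not depend on $q$. Given all the $u_j$, the variables $d_j'$ are
independent and centered. It remains to integrate the tail in Bernstein's inequality \cite[Proposition~5.16]{V}.
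\end{proof}

\subsection{Resolvents}

Let $S$ be a real symmetric matrix and $G(z)=(zI-S)^{-1}$. Transposes are taken without conjugation.

\begin{lemma}[Changing the spectral parameter]\label{resolvents}
Let $\eta=\im z>0$, and let $Z=Z^T$ be a complex matrix with $\|Z-zI\|\le\eta/2$.
Then $R=(Z-S)^{-1}$ exists, $\|R\|\le2/\eta$, and for every $x\in\R^N$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\frac12\eta\|Rx\|_2^2\le|\im x^TRx|\le\frac32\eta\|Rx\|_2^2$;
\item[(b)] $\frac12\|Rx\|_2\le\|G(z)x\|_2\le\frac32\|Rx\|_2$ and $|x^T(G(z)-R)x|\le\frac32|\im x^TRx|$;
\item[(c)] if $|z-z'|\le L\min(\im z,\im z')$ with $L>0$, then
$|x^T(G(z')-G(z))x|\le L(1+L)|\im x^TG(z)x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\C^N$, the number $\im y^*(Z-S)y$ lies between $\frac12\eta\|y\|_2^2$ and $\frac32\eta\|y\|_2^2$.
This gives the bound on $\|R\|$, and taking $y=Rx$ gives (a).
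Part (b) follows from (a) and the identity $G(z)-R=G(z)(Z-zI)R$.
For (c), the resolvent identity gives $\|G(z')x\|_2\le(1+L)\|G(z)x\|_2$, and then bounds the left side by
$L(1+L)\eta\|G(z)x\|_2^2$. Finally, $\eta\|G(z)x\|_2^2=|\im x^TG(z)x|$.
\end{proof}

We also need the rank-one formula
\begin{equation}\label{det}
\det(zI-S-uu^T)=\det(zI-S)\,\big(1-u^TG(z)u\big).
\end{equation}
Together with interlacing, it has the following consequence for real $b$ outside the spectrum of $S$.
When $uu^T$ is added to $S$, the number of eigenvalues above $b$ stays the same if $u^TG(b)u<1$,
and it grows by one if $u^TG(b)u>1$. In both cases $b$ stays outside the spectrum.

\section{Sub-gaussian columns of concentrated length}\label{s:columns}

\begin{theorem}[Bai--Yin law with a bounded error]\label{main}
Let $N,n\ge1$, and let $A$ be an $N\times n$ matrix whose columns $A_j$ are independent isotropic random vectors
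satisfying \eqref{model}. For every $t\ge0$, the inequalities
$$
\big|\smax(A)-(\sqrt N+\sqrt n)\big|\le t,\qquad \big|\smin(A)-|\sqrt N-\sqrt n|\,\big|\le t
$$
hold with probability at least $1-2\exp(-ct^2)$. One can take $c=K^{-C_0}$, where $C_0$ is an absolute constant.
\end{theorem}

The columns need not be identically distributed. Since $n$ may exceed $N$, the theorem also covers
independent rows. It applies to every isotropic sub-gaussian distribution on the sphere of radius $\sqrt N$,
in particular on $\{-1,1\}^N$. It also applies to mixtures of the laws $N(0,\Sigma)$ over a random $\Sigma$
with $\E\Sigma=I$, $\tr\Sigma=N$ and $\|\Sigma\|=O(1)$.

The proof rests on two propositions. In both we use the notation
$$
S_j=\sum_{i\le j}u_iu_i^T,\qquad G_j(z)=(zI-S_j)^{-1},\qquad \rho_j=\sqrt{j/N},\qquad\rho=\rho_n.
$$

\subsection{The resolvent along a characteristic}\label{s:char}

For $a\in\C\setminus\{0,-1\}$ put
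$$
z_j(a)=(1+a)\Big(1+\frac{\rho_j^2}a\Big),\qquad \phi(a)=\frac1{1+a},\qquad w(a)=\frac1{1-\phi(a)}=1+\frac1a.
$$
Then $z_0=1/\phi$, $z_j-z_{j-1}=w/N$, and
\begin{equation}\label{difference}
z_j(a)-z_j(a')=(a-a')\Big(1-\frac{\rho_j^2}{aa'}\Big).
\end{equation}
The Marchenko--Pastur law suggests that $x^TG_j(z_j)x$ stays close to $\phi$ for unit vectors $x$ as long as
$\rho_j<|a|$. To quantify this, assume $\im a>0$ and $|a|>\rho$, and put
$$
\tau_j=1-\frac{\rho_j^2}{|a|^2},\qquad \eta_j=\im z_j=\tau_j\im a,\qquad
h=|\im\phi|=|\phi|^2\im a,\qquad M_j=Nh\eta_j.
$$

\begin{proposition}[Resolvent estimate]\label{flow}
There is a constant $c_0>0$, depending only on $K$, with the following property.
Put $q=c_0M_n$ and $p=\tau_nq$, and assume that $|w|h\le1/12$ and $p\ge2$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] There is an event $\Omega$ with $\P(\Omega^c)\le Ce^{-p/2}$ such that
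$$
\big\|\one_\Omega\big(x^TG_j(z_j)x-\phi\big)\big\|_{L^q}\le2h
$$
whenever $x$ is a fixed unit vector and $0\le j\le n$, or $x=u_{j+1}$ and $0\le j<n$.
\item[(b)] For a fixed unit vector $x$, with probability at least $1-Ce^{-p/2}$,
$$
\frac{|\phi|^2}{12\tau_n}\le\|G_n(z_n)x\|_2^2\le\frac{12|\phi|^2}{\tau_n}.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1: Scalar estimates.}
Let $T=N|a|^2$, so that $n<T$ and $\tau_j=1-j/T$. Since $|w\phi|=1/|a|$, we have
\begin{equation}\label{T}
T|w|^2h=N\im a,\qquad T(|w|h)^2=M_0=Nh^2/|\phi|^2\le N.
\end{equation}
In particular $T\tau_n\ge M_n\ge1$. Hence $\tau_{j-1}\le2\tau_j$, and so
$\tau_j^{-2}\le2T(\tau_j^{-1}-\tau_{j-1}^{-1})$. For $\vartheta_j=|w|/(N\eta_j)=|w|h/M_j$ this gives
the first two of the bounds
\begin{equation}\label{sums}
\vartheta_j\le\frac1{M_j}\le c_0,\qquad \sum_{i=1}^j\vartheta_i^2\le\frac2{M_j},\qquad
\sum_{j=0}^{n-1}\tau_j^{-1/2}\le2T.
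\end{equation}
The third follows by comparison with an integral.

{\bf Step 2: A random spectral parameter.}
Start from $Z_0=z_0I$, $\tilde S_0=0$ and $R_0=\phi I$. Given these matrices at time $j-1$, define
$$
g_j=u_j^TR_{j-1}u_j,\qquad \chi_j=\one_{\{|w(g_j-\phi)|\le1/4\}},\qquad w_j=\frac{\chi_j}{1-g_j},
$$
where $w_j=0$ if $\chi_j=0$, and let
$$
D_j=\E_{j-1}\,w_ju_ju_j^T,\qquad Z_j=Z_{j-1}+D_j.
$$
If $\|Z_j-z_jI\|>\eta_n/2$, we stop and put $\nu=j-1$. Otherwise we continue with
$$
\tilde S_j=\tilde S_{j-1}+\chi_ju_ju_j^T,\qquad R_j=(Z_j-\tilde S_j)^{-1}.
$$
If we never stop, put $\nu=n$. Both $Z_j$ and the event $\{j\le\nu\}$ are determined by $u_1,\dots,u_{j-1}$,
and Lemma~\ref{resolvents} applies to $Z_j$ on this event.

Since $w(1-g_j)=1-w(g_j-\phi)$, for either value of $\chi_j$ we have $|w_j|\le\frac43|w|$ and
$|w_j-w|\le4|w|^2|g_j-\phi|$. Isotropy and Lemma~\ref{forms}(d) give
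\begin{equation}\label{D}
\|D_j\|\le\frac{C|w|}N,\qquad
\Big\|D_j-\frac wNI\Big\|\le\frac{C|w|^2}N\big(\E_{j-1}|g_j-\phi|^2\big)^{1/2}.
\end{equation}

{\bf Step 3: One increment.}
Fix a unit vector $x$ and put $\xi_j=x^TR_{\min(j,\nu)}\,x-\phi$. On the event $\{j\le\nu\}$ write
$R=R_{j-1}$ and $R'=(Z_j-\tilde S_{j-1})^{-1}$. Neither matrix depends on $u_j$, and
$R-R'=R'D_jR=RD_jR'$. Thus, if $c_0$ is small,
\begin{equation}\label{RR}
\|(R-R')y\|_2\le C\vartheta_j\|Ry\|_2\le\|Ry\|_2\quad\text{for all }y.
\end{equation}
If $\chi_j=1$, then Lemma~\ref{resolvents}(a) gives
$\|Ru_j\|_2^2\le2(h+|g_j-\phi|)/\eta_j\le1/(|w|\eta_j)$. Hence $g'=u_j^TR'u_j$ satisfies
$$
|w(g'-g_j)|\le2|w|\,\|D_j\|\,\|Ru_j\|_2^2\le C\vartheta_j.
$$
Consequently $w'=\chi_j/(1-g')$ satisfies $|w'-w_j|\le C\vartheta_j|w|$, and
$D'=\E_{j-1}w'u_ju_j^T$ satisfies $\|D'-D_j\|\le C\vartheta_j|w|/N$.
The Sherman--Morrison formula gives
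$$
\xi_j-\xi_{j-1}=w'(x^TR'u_j)^2-x^TRD_jR'x.
$$
The conditional mean of this increment is $x^TR'(D'-D_j)R'x+x^T(R'-R)D_jR'x$. Put
$$
v_j=\frac{|w|}N\|Rx\|_2^2\le2\vartheta_j(h+|\xi_{j-1}|),
$$
where we used Lemma~\ref{resolvents}(a) again. By \eqref{RR}, the conditional mean has modulus at most
$C\vartheta_jv_j$. By Lemma~\ref{forms}(a), the centered increment has conditional $\psi_1$ norm at most $Cv_j$.
For $j>\nu$ the increment vanishes, and we put $v_j=0$.

{\bf Step 4: Moments.}
The variable $\xi_j^*=\max_{i\le j}|\xi_i|$ is bounded. For $2\le k\le q$, Step~3, Lemma~\ref{martingale}
and \eqref{sums} yield
$$
\|\xi_j^*\|_{L^k}\le C\Big(\sqrt{\frac k{M_j}}+\frac k{M_j}\Big)\big(h+\|\xi_j^*\|_{L^k}\big).
$$
Since $k/M_j\le c_0$, we can absorb the last term into the left side. We get
\begin{equation}\label{moments}
\big\|\one_{\{j\le\nu\}}(x^TR_jx-\phi)\big\|_{L^k}\le Ch\sqrt{k/M_j}\le h/6,\qquad 2\le k\le q.
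\end{equation}
This also holds for $x=u_{j+1}$, after adjusting $C$ and $c_0$. Indeed, with $\bar x=x/\|x\|_2$ we have
$$
x^TR_jx-\phi=\|x\|_2^2\,(\bar x^TR_j\bar x-\phi)+\phi\,(\|x\|_2^2-1).
$$
For the first term, condition on $u_{j+1}$, which is independent of $u_1,\dots,u_j$, and use the bound
for fixed vectors. Then apply Lemma~\ref{forms}(c) to both terms, noting that $q\le N$ and
$|\phi|/\sqrt N=h/\sqrt{M_0}$ by \eqref{T}.

{\bf Step 5: No stopping and no rejected columns.}
If $\nu<n$, then $\sum_{j\le\min(\nu+1,n)}\|D_j-\frac wNI\|>\eta_n/2$.
By \eqref{D}, conditional Jensen's inequality and \eqref{moments} with $k=p$, the $L^p$ norm of this sum is at most
$$
\frac{C|w|^2h}N\sum_{j=0}^{n-1}\sqrt{\frac p{M_0\tau_j}}\le C\im a\,\sqrt{\frac p{M_0}}=C\sqrt{c_0}\,\eta_n.
$$
Here we used \eqref{T}, \eqref{sums} and $p=c_0M_0\tau_n^2$. We now fix $c_0$ so small that Markov's inequality
gives $\P\{\nu<n\}\le e^{-p}$.

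Next, \eqref{moments} with $k=q$ gives
$\P\{\nu=n,\ \chi_j=0\}\le(4|w|h)^q\le16(|w|h)^2e^{2-q}$.
Since $n(|w|h)^2\le M_0=q^2/(c_0p)$, these probabilities add up to at most $Cq^2e^{-q}\le Ce^{-p/2}$.

Let $\Omega$ be the event that $\nu=n$ and all $\chi_j=1$. On $\Omega$ we have $\tilde S_j=S_j$, so
Lemma~\ref{resolvents}(b) gives
$$
|x^TG_j(z_j)x-\phi|\le\tfrac32h+\tfrac52|x^TR_jx-\phi|.
$$
With \eqref{moments} this proves (a). Also, $|\xi_n|\le h/2$ outside an event of probability $3^{-q}$.
Since $h/\eta_n=|\phi|^2/\tau_n$, parts (a) and (b) of Lemma~\ref{resolvents} then give (b).
\end{proof}

\subsection{Excluding outliers}\label{s:barrier}

Fix a sign $\s$. It equals $+1$ for the upper edge of the spectrum and $-1$ for the lower edge.
We treat three cases together:
$$
\text{(I) }\s=1;\qquad\text{(II) }\s=-1,\ n>N;\qquad\text{(III) }\s=-1,\ n<N.
$$
In cases (I) and (II) we call all eigenvalues of $S_j$ {\em active}. In case (III) only the $j$ largest
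are active; the others are zero. For $r>0$ let $b_j(r)=z_j(\s r)$, and consider the event
$$
\EE_j(r)=\big\{\s(b_j(r)-\mu)>0\text{ for every active eigenvalue }\mu\text{ of }S_j\big\}.
$$
By \eqref{difference}, $\s b_j(r)$ increases with $r$ for $r\ge\rho_j$, and so does this event.
The predicted edge is $b_n(\rho)=\gamma^2$, where $\gamma=|1+\s\rho|$.
We call the pair $(n,\d)$ {\em admissible} if $0<\d\le\frac25\min(\rho,\gamma)$, and we put
$$
t(n,\d)=\frac{\sqrt N\,\d^2}{\rho\gamma}.
$$
Since $\rho+\gamma\ge1$, an admissible pair satisfies $\d\le\rho\gamma$.

\begin{proposition}[One window]\label{window}
Let $(n,\d)$ be admissible and $t=t(n,\d)$. If $0\le m<n$ and $\rho-\rho_m\le10\d$, then
$$
\P\big(\EE_m(\rho)\setminus\EE_n(\rho+2\d)\big)\le2\exp(-ct^2).
$$
\end{proposition}

\begin{proof}
{\bf Step 1: Scales.}
Let $\e>0$ be a small constant depending on $K$. Until the last line of the proof, $C$, $c$ and $\asymp$ do not
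depend on $\e$. We may assume that $\e^3t^2\ge C$. Put $J=[\rho+\d,\rho+2\d]$ and
$$
\kappa=\frac{\d^2}\rho,\qquad\eta=\e\kappa,\qquad\theta=\frac{\e N\d}{\gamma^2},\qquad
\omega=\frac{\e\d}{\rho\gamma},\qquad\Theta=\theta\kappa=\frac{\e t^2\rho}\d.
$$
Since $n-m\le20N\rho\d$, we have
\begin{equation}\label{scales}
\omega\le\e,\qquad(n-m)\omega^2\le20\e\Theta,\qquad\theta\eta=\e\Theta\ge\e^2t^2\ge1.
\end{equation}
Let $r\in J$ and $a=\s r+i\e\d$. Admissibility gives $|a|\asymp r\asymp\rho$ and
$|1+a|\asymp|1+\s r|\asymp\gamma$. So for $m\le j\le n$ the parameters of Proposition~\ref{flow} satisfy
\begin{equation}\label{parameters}
\tau_j\asymp\frac\d\rho,\quad\eta_j\asymp\eta,\quad h\asymp\frac\theta N,\quad
|w(a)|\asymp|w(\s r)|\asymp\frac{N\omega}\theta,\quad q\asymp\e\Theta,\quad p\asymp\e^2t^2.
\end{equation}
In particular $|w(a)|h\asymp\omega$, and that proposition applies.

{\bf Step 2: Input from the resolvent estimate.}
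Let $\bar b_j=b_j(\rho+\d)$, and for $m<j\le n$ let
$$
\Delta_j=\max_{r\in J}\,|w(\s r)|\,\big|u_j^TG_{j-1}(b_j(r)+i\eta)u_j-\phi(\s r)\big|.
$$
We claim that, outside an event of probability $C\e^{-1}\exp(-c\e^2t^2)$,
\begin{equation}\label{good}
\max_j\Delta_j\le\frac18,\qquad\sum_j\Delta_j^2\le C\e\Theta,\qquad
\eta\,|\im\tr G_m(\bar b_m+i\eta)|\le C\e\Theta.
\end{equation}
Choose an $\e\d$-net of $J$ with at most $2/\e$ points $r_0$, and apply Proposition~\ref{flow} to each
$a=\s r_0+i\e\d$. Let $\Omega$ be the intersection of the resulting events, and let $q$ be the least of the exponents.
If $r\in J$ and $|r-r_0|\le\e\d$, then \eqref{difference} and \eqref{parameters} give
$$
|b_j(r)-z_j(a)|\le C\eta,\qquad|z_j(a)-z_{j-1}(a)|\le C\omega/\theta\le C\eta,\qquad
|\phi(\s r)-\phi(a)|\le C\theta/N.
$$
So Lemma~\ref{resolvents}(c) yields
$$
\Delta_j\le C\omega+\frac{CN\omega}\theta\max_a\big|u_j^TG_{j-1}(z_{j-1}(a))u_j-\phi(a)\big|.
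$$
Therefore $\|\one_\Omega\Delta_j\|_{L^q}\le C\omega(2/\e)^{1/q}\le C\omega$.
The same comparison, applied to the coordinate vectors and summed, gives
$\|\one_\Omega\im\tr G_m(\bar b_m+i\eta)\|_{L^q}\le C\theta$.
By \eqref{scales} and Markov's inequality in $L^{q/2}$ and $L^q$, the last two bounds in \eqref{good} fail
on $\Omega$ with probability at most $2e^{-q/2}$. The first fails on $\Omega$ with probability at most
$(n-m)(C\omega)^q\le C(n-m)\omega^2e^{-q}\le Cqe^{-q}$. This proves the claim.

{\bf Step 3: The potential.}
For $d>0$ let
$$
f(d)=\frac12\log\Big(1+\frac{\eta^2}{d^2}\Big),\qquad
\beta(d)=-f'(d)=\frac1d-\frac d{d^2+\eta^2}=\frac{\eta^2}{d(d^2+\eta^2)},
$$
and let $f(d)=+\infty$ for $d\le0$. The function $f$ is positive, decreasing and convex. Define
$$
F_j(b)=\sum_\mu f\big(\s(b-\mu)\big),\qquad\Psi_j=\min_{y\ge0}\big[\theta y+F_j(\bar b_j+\s y)\big],
$$
where the sum is over the active eigenvalues of $S_j$.
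By \eqref{difference}, $\s(b_j(\rho+2\d)-\bar b_j)\ge3\d^2/(\rho+3\d)\ge\kappa$.
So every point $\bar b_j+\s y$ with $0\le y\le\kappa$ equals $b_j(r)$ for some $r\in J$.
In particular, $\Psi_n<\Theta$ implies $\EE_n(\rho+2\d)$.

On $\EE_m(\rho)$, all distances $d=\s(\bar b_m-\mu)$ are at least $\d^2/(\rho+\d)\ge\eta$.
For such $d$ we have $f(d)\le\eta^2/(d^2+\eta^2)$. If \eqref{good} holds as well, then
\begin{equation}\label{start}
\Psi_m\le F_m(\bar b_m)\le\eta\,|\im\tr G_m(\bar b_m+i\eta)|\le C\e\Theta.
\end{equation}

{\bf Step 4: Adding a column.}
Fix $j$ with $m<j\le n$, and let $\bar w=w(\s(\rho+\d))$. If $F_{j-1}(b)<\infty$, put
$$
B(b)=\sum_\mu\beta\big(\s(b-\mu)\big)\,e_\mu e_\mu^T,\qquad Q(b)=\s\bar w\,u_j^TB(b)u_j,
$$
where the sum is over the active eigenvalues of $S_{j-1}$, with orthonormal eigenvectors $e_\mu$.
Let $\Phi(v)=\min(v^2,|v|)$. We claim that if moreover $b=b_j(r)$ with $r\in J$, $\Delta_j\le1/8$ and $Q(b)\le1/2$, then
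\begin{equation}\label{add}
F_j(b)\le F_{j-1}(b)+Q(b)+C\Phi(Q(b))+C(\Delta_j^2+\omega^2).
\end{equation}
Let $w=w(\s r)$. Then $\s w=\s+1/r\le\s\bar w$. In cases (I) and (II) we have $w>0$.
In case (III) we have $w<0$ and $b=(1-r)(1-\rho_j^2/r)\ge\gamma^2/5$, so $f(b)\le\eta^2/(2b^2)\le2\omega^2$. Put
$$
g=u_j^TG_{j-1}(b+i\eta)u_j,\qquad g_0=u_j^TG_{j-1}(b)u_j,\qquad\zeta=w(g-\phi(\s r)).
$$
Then $w(1-g)=1-\zeta$ and $|\zeta|\le\Delta_j$. By the spectral theorem, $g_0-\re g$ equals $\s u_j^TB(b)u_j$,
plus, in case (III), a non-negative contribution from the zero eigenvalues. In all cases it follows that
$$
w(1-g_0)\ge1-\re\zeta-Q(b)\ge3/8.
$$
Thus $g_0<1$ in cases (I) and (II), and no eigenvalue crosses $b$ when $u_ju_j^T$ is added.
In case (III) we get $g_0>1$, and exactly one more eigenvalue lies above $b$. In all cases $F_j(b)<\infty$.

The sum of $f(|b-\mu|)$ over {\em all} eigenvalues of a matrix $S$ is
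$\log|\det((b+i\eta)I-S)|-\log|\det(bI-S)|$. We apply \eqref{det} to both determinants.
In case (III) one zero eigenvalue disappears, which adds $f(b)$ to the increment of $F$. Hence
$$
F_j(b)-F_{j-1}(b)\le\log|1-\zeta|-\log\big(1-\re\zeta-Q(b)\big)+2\omega^2.
$$
Now $\log|1-\zeta|\le-\re\zeta+|\zeta|^2/2$, while $-\log(1-v)\le v+C\Phi(v)$ for $v\le5/8$, and
$\Phi(v+v')\le4\Phi(v)+4\Phi(v')$. The terms linear in $\zeta$ cancel, and \eqref{add} follows.

{\bf Step 5: Moving the barrier.}
Suppose that $\Psi_{j-1}<\Theta$, and let $y<\kappa$ be the minimizer in its definition.
The right derivative at $y$ is non-negative. So the distances $d=\s(\bar b_{j-1}+\s y-\mu)$ to the active
eigenvalues of $S_{j-1}$ satisfy $\sum\beta(d)\le\theta$.
Each of them is at least $1/(2\theta)$, because $\beta(d)\ge1/(2d)$ for $d\le\eta$, and $\eta\ge1/\theta$.

Move the barrier to $b=\bar b_j+\s y$. Each distance changes by $\s\bar w/N$, and
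$|\bar w|/N\le C\omega/\theta\le1/(4\theta)$. Since $\beta(d/2)\le8\beta(d)$, we get $\tr B(b)\le8\theta$.
Write $Q=Q(b)$. Convexity of $f$ and isotropy give
\begin{equation}\label{move}
F_{j-1}(b)-F_{j-1}(\bar b_{j-1}+\s y)\le-\frac{\s\bar w}N\tr B(b)=-\E_{j-1}Q.
\end{equation}
After seeing $u_j$, we move the barrier further if necessary. Let $V$ be the least $v\ge0$ with
$Q(b+\s v)\le1/2$, so that $Q(b+\s V)=\min(Q,1/2)$. With the constant from \eqref{add}, put
$$
Y_j=\theta V+Q-\E_{j-1}Q+C\Phi(Q).
$$
If $\Psi_{j-1}\ge\Theta$, put $Y_j=0$.

We apply \eqref{add} at the point $b+\s V$ and use $F_{j-1}(b+\s V)\le F_{j-1}(b)$ and \eqref{move}. This gives
\begin{equation}\label{recursion}
\Psi_j\le\Psi_{j-1}+Y_j+C(\Delta_j^2+\omega^2),
\end{equation}
provided that $\Psi_{j-1}<\Theta$, $\Delta_j\le1/8$ and $y+V\le\kappa$.
To check the last condition later, note that $V>0$ implies $Q>1/2$, whereas $|\E_{j-1}Q|\le C\omega\le1/2$. Therefore
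\begin{equation}\label{range}
\theta(y+V)\le\Psi_{j-1}+\max(Y_j,0).
\end{equation}

{\bf Step 6: Exponential moments.}
Condition on $u_1,\dots,u_{j-1}$ with $\Psi_{j-1}<\Theta$. By Lemma~\ref{forms}(a), $\|Q\|_{\psi_1}\le C\omega$.
So $\Phi(Q)$ has $\psi_1$ norm at most $C\omega$ and mean at most $C\omega^2$.
For $v\ge0$, the matrix $B(b+\s v/\theta)$ has trace at most $8\theta$. Since $\beta(d)\le1/d$, its norm is at most
$\min(8\theta,\theta/v)\le9\theta/(1+v)$. Lemma~\ref{forms}(b) with $k=c(1+v)/\omega$ now gives
$$
\P_{j-1}\{\theta V>v\}\le\P_{j-1}\{Q(b+\s v/\theta)>1/2\}\le\exp\big(-c(1+v)/\omega\big).
$$
Hence $\theta V$ also has $\psi_1$ norm at most $C\omega$ and mean at most $C\omega^2$, and the same is true of $Y_j$.
Since $\omega\le\e$ is small, \cite[Lemma~5.15]{V} yields $\E_{j-1}e^{Y_j}\le e^{C\omega^2}$.
The maximal inequality for non-negative supermartingales and \eqref{scales} give
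$$
\P\Big\{\max_{k\le n}\sum_{m<j\le k}Y_j>\frac\Theta2\Big\}\le e^{-\Theta/2+C\e\Theta}\le e^{-\e t^2/4}.
$$

Suppose that this event does not occur, and that $\EE_m(\rho)$ and \eqref{good} hold.
By \eqref{scales} and \eqref{start}, for small $\e$ and all $m\le k\le n$,
$$
U_k:=\Psi_m+\sum_{m<j\le k}\big(Y_j+C(\Delta_j^2+\omega^2)\big)\le\frac\Theta2+C\e\Theta<\Theta.
$$
We show by induction that $\Psi_j\le U_j$. If this holds for $j-1$, then \eqref{range} gives
$\theta(y+V)\le\max(U_{j-1},U_j)<\theta\kappa$. So \eqref{recursion} applies and gives the claim for $j$.
Thus $\Psi_n<\Theta$, and $\EE_n(\rho+2\d)$ holds. Fixing $\e$ completes the proof.
\end{proof}

\subsection{Proof of the theorem and its optimality}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $s_+=\smax(A)$, $s_-=\smin(A)$, $\Gamma_\s=|\sqrt N+\s\sqrt n|=\sqrt N\gamma$ and $n_0=\min(N,n)$.

{\bf Step 1: No singular values beyond the edge.}
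Let $(n,\d)$ be admissible, with $t=t(n,\d)$ large. We claim that
\begin{equation}\label{outer}
\P\big(\EE_n(\rho+2\d)^c\big)\le Ce^{-ct^2}.
\end{equation}
Let $m_0=N$ in case (II) and $m_0=0$ otherwise. The event $\EE_{m_0}(\rho)$ is certain. Indeed, $b_0(\rho)>0$ in
case (I), $b_N(\rho)<0$ in case (II), and $S_0$ has no active eigenvalues in case (III).
If $\rho-\rho_{m_0}\le10\d$, then \eqref{outer} is Proposition~\ref{window}.

Otherwise, choose $m$ with $4\d\le\rho-\rho_m\le5\d$. This is possible because $\d\ge t/\sqrt N\ge1/\sqrt N$.
Let $\gamma_m=|1+\s\rho_m|$. We have $\rho_m-\rho_{m_0}>5\d$, and in case (III) also $\gamma_m\ge\gamma+4\d$.
Hence $\min(\rho_m,\gamma_m)\ge5\d$ in all cases. So $(m,2\d)$ is admissible, and it belongs to the same case as $(n,\d)$.
Since $\gamma_m\le\gamma+5\d\le3\gamma$, we have $t(m,2\d)\ge\frac43t$.
Finally, $\EE_m(\rho_m+4\d)\subseteq\EE_m(\rho)$. Proposition~\ref{window} thus gives
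$$
\P\big(\EE_n(\rho+2\d)^c\big)\le2e^{-ct^2}+\P\big(\EE_m(\rho_m+4\d)^c\big).
$$
The last term is the left side of \eqref{outer} for the pair $(m,2\d)$. The recursion terminates, and it bounds
the probability by $\sum_{k\ge0}2\exp(-c(4/3)^{2k}t^2)$. This proves \eqref{outer}.

By \eqref{difference}, on $\EE_n(\rho+2\d)$ every active eigenvalue of $S_n=AA^T/N$ satisfies
$\s(\mu-\gamma^2)\le4\d^2/\rho$. Dividing by $\sqrt\mu+\gamma\ge\gamma$, we get $\s(s_\s-\Gamma_\s)\le4t$.

{\bf Step 2: A singular value near the edge.}
Keep $\d$ and $t$ as in Step~1, and let $\e$ be as in Proposition~\ref{window}.
Let $a_1=\s(\rho+\d)+i\e\d$, and define $a_2$ in the same way with $\d/L$ in place of $\d$.
Then $|\phi(a_1)|\asymp|\phi(a_2)|$ and $\tau_n(a_1)\asymp L\tau_n(a_2)$, uniformly in $L\ge1$.
Fix a unit vector $x$. If $L$ is a large enough constant, Proposition~\ref{flow}(b) shows that
$$
\|G_n(z_n(a_2))x\|_2>3\|G_n(z_n(a_1))x\|_2
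$$
with probability at least $1-Ce^{-ct^2}$. On the other hand,
$|z_n(a_k)-\gamma^2|=|a_k-\s\rho|^2/|a_k|\le2\d^2/\rho$ for $k=1,2$.
If every eigenvalue $\mu$ of $S_n$ were at distance at least $4\d^2/\rho$ from $\gamma^2$, we would have
$|z_n(a_1)-\mu|\le3|z_n(a_2)-\mu|$ for all $\mu$, contradicting the display.
So some eigenvalue satisfies $|\sqrt{N\mu}-\Gamma_\s|<4t$. If $4t\le\Gamma_\s$, this eigenvalue is nonzero,
so $\sqrt{N\mu}$ is a singular value of $A$. Then $\s(s_\s-\Gamma_\s)\ge-4t$.

As $\d$ runs over its admissible values, $t(n,\d)$ takes every positive value up to
$$
\frac4{25}\sqrt N\,\frac{\min(\rho,\gamma)}{\max(\rho,\gamma)}\ge\frac2{25}\min(\sqrt{n_0},\Gamma_\s).
$$
Tail probabilities decrease in $t$. So for any constant $C_1$ we can choose $c$ such that
\begin{equation}\label{moderate}
\P\{|s_\s-\Gamma_\s|>t\}\le2e^{-ct^2}\quad\text{for }0\le t\le C_1\min(\sqrt{n_0},\Gamma_\s).
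\end{equation}

{\bf Step 3: The remaining values of $t$.}
Take $C_1$ large. All statements in this step hold with probability at least $1-Ce^{-ct^2}$. We first show that for every $t$,
\begin{equation}\label{sandwich}
\Gamma_--t\le s_-\le s_+\le\Gamma_++t.
\end{equation}
The lower bound is trivial if $t\ge\Gamma_-$, so \eqref{moderate} covers $t\le C_1\sqrt{n_0}$.
For $t\ge C_1\sqrt N$ we use \cite[Theorem~5.39]{V}, which states that
$|\,\|A^Tx\|_2-\sqrt n\,|\le C\sqrt N+t/2$ for all unit $x\in\R^N$.
If $C_1\sqrt n<t<C_1\sqrt N$, append independent columns of random signs until there are
$n'=\lceil(t/C_1)^2\rceil\le N$ columns. By the first case, the singular values of the larger matrix are within
$\sqrt{n'}+t/2\le t$ of $\sqrt N$. The same then holds for $A$.

It remains to show that $s_+\ge\Gamma_+-t$ and $s_-\le\Gamma_-+t$.
Since $\Gamma_+-\Gamma_-=2\sqrt{n_0}$, for $t\ge4\sqrt{n_0}$ both follow from \eqref{sandwich} with $t/2$.
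For smaller $t$ they follow from \eqref{moderate}, except for the bound on $s_-$ when $8\Gamma_-<t<4\sqrt{n_0}$.
In that range we may assume $t\ge16$. Delete columns if $n\le N$, or append columns of random signs if $n>N$, until their number $n'$ satisfies
$t/8\le|\sqrt N-\sqrt{n'}|\le t/8+1$. This cannot decrease $s_-$, and $\sqrt{n'}\ge\sqrt N/4$.
Now \eqref{moderate} for the new matrix gives $s_-\le t/8+1+t/2\le t$.
\end{proof}

\begin{remark}[Length assumption]
The case $n=1$ of the conclusion says that $\|A_1\|_2-\sqrt N$ is sub-gaussian.
So the second condition in \eqref{model} characterizes, up to the value of the constants, those isotropic
sub-gaussian distributions for which \eqref{main intro} holds for all $n$.
\end{remark}

\begin{example}[Two blocks]\label{blocks}
Let $N\ge4$ be even and let $\xi$ be a vector of $N/2$ independent random signs.
Let $X$ equal $\sqrt2(\xi,0)$ or $\sqrt2(0,\xi)$, according to an independent fair coin.
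Then $X$ is isotropic, $\|X\|_2=\sqrt N$, and $K$ is an absolute constant.
If $P$ projects onto the first block, then $\|PX\|_2^2$ equals $0$ or $N$, so quadratic forms do not concentrate.

Let the columns of $A$ be independent copies of $X$, and let $n_1$ of them lie in the first block.
Stirling's formula gives $\P\{n_1\ge n/2+v\sqrt n\}\ge ce^{-Cv^2}$ for $0\le v\le\sqrt n/2$.
The columns are linearly dependent whenever $n_1>N/2$. Therefore
\begin{equation}\label{singular}
\P\{\smin(A)=0\}\ge c\exp\big(-C(N-n)^2/N\big)\quad\text{for }3N/4\le n\le N.
\end{equation}
Next, condition on the coins and apply Theorem~\ref{main} to the first block. With conditional probability
at least $1/2$, its norm is at least $\sqrt N+\sqrt{2n_1}-C$ if $n_1\ge1$.
On the event $n_1\ge n/2+v\sqrt n$ we have $\sqrt{2n_1}\ge\sqrt n+v/2$. Hence
$$
\P\{\smax(A)\ge\sqrt N+\sqrt n+t\}\ge ce^{-Ct^2}\quad\text{for }0\le t\le\sqrt n/4-C.
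$$
So the errors in \eqref{main intro} cannot be replaced by $o(1)$, and their Gaussian tails cannot be improved.
For comparison, $\smax$ of a square Gaussian matrix fluctuates on the smaller scale $n^{-1/6}$.
\end{example}

\section{Applications}\label{s:appl}

\subsection{Almost square matrices}

\begin{corollary}[Full rank]\label{hard edge}
Under the assumptions of Theorem~\ref{main},
$$
\P\Big\{\smin(A)<\tfrac12|\sqrt N-\sqrt n|\Big\}\le2\exp\Big(-\frac{c(N-n)^2}{\max(N,n)}\Big).
$$
If $n=N$, then $\P\{\dim\ker A>t\sqrt N\}\le2e^{-ct^2}$ for every $t\ge0$.
\end{corollary}

\begin{proof}
For the first part take $t=\frac12|\sqrt N-\sqrt n|$ in the theorem. For the second, note that if $\dim\ker A>k$,
then the first $N-k$ columns are linearly dependent. Apply the first part to them with $k=\lfloor t\sqrt N\rfloor$.
\end{proof}

Thus, with probability $0.99$, a sample of $N-C\sqrt N$ vectors from the column model is linearly independent,
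and a sample of $N+C\sqrt N$ vectors spans $\R^N$. By \eqref{singular}, the order $\sqrt N$ is optimal.
For i.i.d.\ sub-gaussian entries there is no such window, since square matrices are already invertible with high probability \cite{RV}.

\subsection{Independent rows and covariance estimation}

For independent rows, an upper bound on the length is enough. It then takes the place of $\sqrt n$.

\begin{corollary}[Rows of bounded length]\label{rows}
Let $A$ be an $N\times n$ matrix, $N\ge n$, with independent isotropic rows $X_i$. Let $m\ge n$, and assume that
$$
\|X_i\|_{\psi_2}\le K,\qquad\big\|(\|X_i\|_2-\sqrt m)_+\big\|_{\psi_2}\le K.
$$
Suppose that the rows are identically distributed, or that $m\ge2n$. For every $t\ge0$,
$$
\sqrt N-\sqrt m-t\le\smin(A)\le\smax(A)\le\sqrt N+\sqrt m+t
$$
with probability at least $1-2\exp(-ct^2)$, where $c>0$ depends only on $K$.
\end{corollary}

\begin{proof}
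We may round $m$ up to an integer and assume that $t$ is large. We show that
$|\,\|Ax\|_2-\sqrt N\,|\le\sqrt m+t$ for all unit $x$, and in this form we do not need $N\ge n$.

{\bf Step 1: Padding.}
Suppose that $m\ge2n$. For a row $X$ put $\Lambda=(m-\|X\|_2^2)_+$. Then
$m-n\le\E\Lambda\le m-n+C\sqrt m$, so $\lambda=(m-n)/\E\Lambda$ lies in $[1-C/\sqrt m,1]$.
With an independent vector $\xi$ of $m-n$ random signs, let
$$
X'=\Big(X,\ \sqrt{\frac{\lambda\Lambda}{m-n}}\ \xi\Big)\in\R^m.
$$
This vector is isotropic, and $\|X'\|_{\psi_2}\le C$ because the coefficient of $\xi$ is at most $\sqrt2$.
If $\|X\|_2^2\ge m$, then $\|X'\|_2=\|X\|_2$. Otherwise $m-C\sqrt m\le\|X'\|_2^2\le m$.
So Theorem~\ref{main} applies to the $m\times N$ matrix $A'$ with columns $X_i'$.
Since $Ax=(A')^T(x,0)$, the claim follows; its lower half is trivial if $N<m$.

{\bf Step 2: Thinning.}
Suppose that the rows are identically distributed, and extend them to an i.i.d.\ sequence $X_1,X_2,\dots$
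Build a new sequence by tossing fair coins: on heads take $\sqrt2$ times the next unused $X_i$, and on tails take $0$.
The new vectors are i.i.d.\ and isotropic, and Step~1 applies to them with $2m$ in place of $m$.
Let $N_+=\lceil2(\sqrt N+t)^2\rceil$ and $N_-=\lfloor2(\sqrt N-t)_+^2\rfloor$.
By Hoeffding's inequality, with probability $1-2e^{-ct^2}$ there are at least $N$ heads in the first $N_+$ tosses and
at most $N$ heads in the first $N_-$. So with probability $1-Ce^{-ct^2}$, all unit $x$ satisfy
$$
\sqrt{N_-}-\sqrt{2m}-t\le\sqrt2\,\|Ax\|_2\le\sqrt{N_+}+\sqrt{2m}+t.
$$
Dividing by $\sqrt2$ and rescaling $t$ completes the proof.
\end{proof}

\begin{remark}[Length versus sub-gaussian norm]
For the rows considered in \cite{WL}, the inequality of \cite{HKZ} shows that the length assumption always holds with
$m=K_0^2n$. That choice gives the thresholds $\sqrt N\pm K_0\sqrt n$ of \cite{WL}.
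Corollary~\ref{rows} improves them whenever a smaller $m$ is allowed.
\end{remark}

\begin{remark}[Covariance estimation]
Let $\Sigma_N=\frac1N\sum_{i\le N}X_iX_i^T$, where $N\ge n$ and the $X_i$ are independent isotropic vectors in $\R^n$
satisfying \eqref{model} in that dimension. For the matrix with rows $X_i$, the error $\|\Sigma_N-I\|$ is the larger of
$\smax^2/N-1$ and $1-\smin^2/N$. Theorem~\ref{main} therefore determines it:
$$
\E\,\Big|\,\|\Sigma_N-I\|-2\sqrt{\frac nN}-\frac nN\,\Big|\le\frac C{\sqrt N}.
$$
\end{remark}

\section{Notes}\label{s:notes}

\paragraph{For Section~\ref{s:prelim}}
These tools are standard. Lemma~\ref{forms}(b) and its proof are due to Hsu, Kakade and Zhang \cite{HKZ}.
Lemma~\ref{resolvents}(a) is a form of the Ward identity.

\paragraph{For Section~\ref{s:char}}
Following a resolvent along characteristics goes back to Pastur \cite{P}. The method was developed for local laws
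in \cite{HL,SW} among others, and it is applied to sample covariance matrices with concentrated quadratic forms in \cite{MM}.
Von Soosten and Warzel \cite{SW} use random scalar characteristics.
Matrix-valued spectral parameters are familiar from the matrix Dyson equation, see \cite{AEK}.
In Proposition~\ref{flow} the parameter is both random and matrix-valued, which lets it absorb the fluctuations of the
quadratic forms. No logarithm is lost because $\tau^{-1/2}$ is integrable at zero.

\paragraph{For Section~\ref{s:barrier}}
The barrier method is due to Batson, Spielman and Srivastava \cite{BSS}. It was adapted to random vectors by
Srivastava and Vershynin \cite{SV} and refined in \cite{CT,WL}.
In those papers the tail assumptions are applied to a quadratic form of the whole real resolvent.
Here they are applied only to $B(b)$, the small part that is not explained by the complex resolvent.
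This is why $K$ does not enter the leading terms. We have not tried to optimize the power of $K$,
and we do not know its best value.

A Gaussian version of the distribution in Example~\ref{blocks} is known to satisfy the Marchenko--Pastur law
although its quadratic forms do not concentrate; see \cite{A,Y}.

\paragraph{For Section~\ref{s:appl}}
The thinning in Corollary~\ref{rows} uses the selector construction of \cite[Remarks~5.42 and 5.61]{V}.
In \cite{WL} the same construction shows that the thresholds $\sqrt N\pm K_0\sqrt n$ are attained.
Hence the coefficient of $\sqrt m$ in Corollary~\ref{rows} cannot be lowered for any fixed ratio $m/n$.

\end{document}
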